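\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{center}
\textbf{\large A Short Proof of the Limit Theorem for Estimated Composite Outcomes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When a treatment affects two competing outcomes, the best rule for assigning it depends on how the outcomes are weighted. Luckett, Laber and Kosorok estimate the weight from the decisions of imperfect clinicians by maximizing a discontinuous pseudo-likelihood. Their main theorem gives the nonstandard root-$n$ limit of this estimator. We prove it by counting the patients near the decision boundary. A bound on binomial variances and a Riemann sum give one expansion, from which the rate and the limit follow together. No Donsker class, convergence of processes or argmax theorem is needed. The same count validates the parametric bootstrap, for a wider range of bandwidths. One of the original regularity conditions turns out to be unnecessary. The printed statement also needs three repairs, and we give a counterexample for each.
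\end{abstract}

\section{Introduction}

Precision medicine seeks rules that choose a treatment from the characteristics of the patient \citep{murphy2003, qian2011}. Such a rule is usually judged by one outcome, whereas a clinician may have to trade one outcome against another. \citet{llk}, hereafter LLK, proposed learning this trade-off from observed practice. In their model, the clinician picks the treatment that is best for an unknown weighted average of two outcomes, with a probability that follows a logistic regression. The weight and the logistic coefficients are estimated by maximizing a pseudo-likelihood into which fitted treatment effects have been substituted.

The main theorem of LLK, their Theorem~10, is the joint limit law of these estimators. Its proof starts from a consistency theorem based on Vapnik--Chervonenkis classes. It then profiles out the logistic coefficients, discards an empirical process indexed by the estimated rules, and derives a rate from a separate margin condition. Finally, it shows weak convergence of a localized process and applies the argmax theorem. Their bootstrap theorem requires a further uniform continuity theorem for the argmax, together with the Arzel\`a--Ascoli theorem. We know of no other approach to these results.

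We give a more elementary argument. The weight enters the pseudo-likelihood only through the patients for whom the estimated rule and the true rule disagree. Sort the patients into finitely many cells of nearly identical individuals. Within a cell, those patients are essentially the ones whose true treatment contrast lies in a short interval. The relevant length scale is at least $n^{-1/2}$, so a law of large numbers suffices to count them. The resulting expansion is valid along every consistent sequence of parameters. Comparing the estimator with a single competitor then yields both its rate and its limit.

Read literally, the theorem of LLK is not correct, and we prove it in repaired form. Remark~\ref{rem} lists the differences. Our comments concern the three-author arXiv text. We have not compared it with the journal version \citep{llkk}, which may already contain some of the repairs.

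Several ingredients come from earlier work. The form of the limit, the indicator identity behind \eqref{split} and the linearization \eqref{linear} are due to LLK. Our consistency proof follows \citet{wald1949}. The counting lemma is a weak form of the ratio limit theorems for empirical distribution functions \citep{wellner1978}, and we prove it with the grid of squares familiar from second-moment proofs of the strong law. Remainders that grow with the local parameter go back to \citet{huber1967}. Comparing a minimizer directly with that of an approximating criterion is the approach of \citet{hjort1993}, although our sample criterion is not convex. Related problems include empirical processes near the boundary of a set \citep{einmahl2011}, maximum score estimation with an estimated first stage \citep{chen2013}, and weight estimation with a continuous treatment \citep{wang2024}. We use no result from these papers.

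Section~\ref{sec.model} describes the estimator and decomposes its criterion. Section~\ref{sec.theory} states the results, and Section~\ref{sec.disc} closes with a brief discussion. Appendix~A contains the proofs and Appendix~B the counterexamples.

\section{Pseudo-likelihood Estimation of Utility Functions} \label{sec.model}

\subsection{Fixed and Patient-specific Utilities}

We observe $n$ independent copies of $(X, A, Y, Z)$. The covariate $X$ lies in a bounded set $\mathcal{X} \subset \R^p$, the treatment is $A \in \{-1, 1\}$, and $Y$ and $Z$ are real outcomes. Let
\[
R_Y(x) = \E(Y \mid X = x, A = 1) - \E(Y \mid X = x, A = -1),
\]
define $R_Z$ likewise, and let $\wh R_{Y,n}$ and $\wh R_{Z,n}$ be estimators of these contrasts. The utility gives weight $\omega(x; \theta) \in [0,1]$ to $Y$ and the remaining weight to $Z$, where $\theta \in \Theta \subseteq \R^d$. The two models fitted by LLK are the \emph{fixed} weight $\omega(x;\theta) = \theta$, with $\Theta = [0,1]$, and the \emph{logistic} weight $\omega(x;\theta) = \expit(x^\T\theta)$, with $\Theta = \R^p$. We allow a general $\omega$. The utility contrast and the optimal rule are
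\[
D_\theta(x) = \omega(x;\theta) R_Y(x) + \{1 - \omega(x;\theta)\} R_Z(x),
\qquad d_\theta(x) = \sign D_\theta(x),
\]
with $\sign 0 = 1$. Substituting the estimated contrasts gives $\wh D_{\theta,n}$ and $\wh d_{\theta,n}$.

Write $P_\beta(x) = \expit(x^\T\beta)$. Treatment is assigned so that $\Pr\{A = d_{\theta_0}(X) \mid X\} = P_{\beta_0}(X)$, where $(\theta_0, \beta_0)$ is an interior point of the parameter space $\Theta \times \mathcal{B}$. The estimator $(\wh\theta_n, \wh\beta_n)$ is any measurable maximizer over $\Theta \times \mathcal{B}$ of
\[
\wh\ell_n(\theta,\beta) = \sum_{i=1}^n \Big[ X_i^\T\beta \, 1\{A_i = \wh d_{\theta,n}(X_i)\} - \log\{1 + \exp(X_i^\T\beta)\} \Big].
\]

\subsection{A Decomposition of the Pseudo-likelihood}

Let $S = A\, d_{\theta_0}(X)$, which is $1$ if the patient is treated optimally and $-1$ otherwise. For $a = \pm 1$ we have $1\{A = a\} = 1\{S = 1\} - S \, 1\{a \ne d_{\theta_0}(X)\}$. Therefore
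\begin{equation} \label{split}
\begin{split}
\wh\ell_n(\theta,\beta) &= \ell_n(\beta) - \sqrt n\, \beta^\T K_n(\theta), \\
K_n(\theta) &= n^{-1/2} \sum_{i=1}^n S_i X_i \, 1\{\wh d_{\theta,n}(X_i) \ne d_{\theta_0}(X_i)\},
\end{split}
\end{equation}
where $\ell_n$ is the ordinary log-likelihood for the logistic regression of $1\{S = 1\}$ on $X$.

\section{Theoretical Results} \label{sec.theory}

We begin with consistency. The proofs of all three theorems are in Appendix~A.

\begin{theorem}[Consistency] \label{thm.cons}
Let $\mathcal{B}$ be compact and let $\wh R_{Y,n}$ and $\wh R_{Z,n}$ be uniformly consistent. Suppose there are no ties: each of $R_Y(X)$, $R_Z(X)$ and $D_\theta(X)$, $\theta \in \Theta$, is nonzero with probability one. Suppose also that one of the following holds.
\begin{enumerate}
\item[(a)] The set $\Theta$ is compact, $\omega(x;\cdot)$ is continuous, and no parameter other than $(\theta_0,\beta_0)$ gives the true law of $A$ given $X$.
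\item[(b)] The weight is fixed or logistic, $\beta_0 \ne 0$, $\Pr(X^\T t = 0) = 0$ for every $t \ne 0$, and $d_\theta(X) = d_{\theta_0}(X)$ almost surely only if $\theta = \theta_0$.
\end{enumerate}
Then $(\wh\theta_n, \wh\beta_n) \to (\theta_0,\beta_0)$ in probability.
\end{theorem}

In (b), the last requirement is the identifiability condition of LLK. The condition on $X^\T t$ holds when $X$, apart from an intercept, has a Lebesgue density, and $\beta_0 \ne 0$ follows from Assumption~\ref{as.C} below.

For the limit law, let $\dot\omega_\theta(x) = \partial\omega(x;\theta)/\partial\theta$, let $\E_n$ denote the sample average, and set
\[
\psi_{i,A} = [1\{S_i = 1\} - P_{\beta_0}(X_i)]X_i, \qquad
I_n(\beta) = \E_n[P_\beta(X)\{1 - P_\beta(X)\} X X^\T].
\]
Then $I_0 = \E I_n(\beta_0)$ is the covariance matrix of $\psi_{i,A}$.

\begin{assumption} \label{as.A}
There are i.i.d.\ mean-zero vectors $(\psi_{i,Y}, \psi_{i,Z}, \psi_{i,A})$ with finite, positive definite covariance matrix $\Sigma_0$, whose normalized sums
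$(Z_{Y,n}, Z_{Z,n}, Z_{A,n}) = n^{-1/2}\sum_{i} (\psi_{i,Y}, \psi_{i,Z}, \psi_{i,A})$ satisfy
\[
\sqrt n (\wh R_{Y,n} - R_Y) = \phi_Y^\T Z_{Y,n} + o_P(1), \qquad
\sqrt n (\wh R_{Z,n} - R_Z) = \phi_Z^\T Z_{Z,n} + o_P(1)
\]
uniformly on $\mathcal{X}$. The functions $R_Y$, $R_Z$, $\phi_Y$, $\phi_Z$ and $\dot\omega_{\theta_0}$ are bounded, and $\dot\omega_\theta \to \dot\omega_{\theta_0}$ uniformly on $\mathcal{X}$ as $\theta \to \theta_0$.
\end{assumption}

Write $W_n = (Z_{Y,n}, Z_{Z,n}) \in \R^q$ for the first-stage error, and define the stacked vector
\[
g(x) = \Big( \omega(x;\theta_0)\phi_Y(x), \; \{1 - \omega(x;\theta_0)\}\phi_Z(x), \; \{R_Y(x) - R_Z(x)\}\dot\omega_{\theta_0}(x) \Big) \in \R^{q+d}.
\]

\begin{assumption} \label{as.B}
Near zero, $D = D_{\theta_0}(X)$ has a continuous density, whose value at zero is $f_0 \in (0,\infty)$. As $\epsilon \downarrow 0$, the laws of $(X, g(X))$ given $0 \le D \le \epsilon$ and given $-\epsilon \le D \le 0$ converge weakly to a common limit. Expectation under this limit is written $\E(\,\cdot \mid D = 0)$.
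\end{assumption}

\begin{assumption} \label{as.C}
For $v = (w,u) \in \R^q \times \R^d$, let
\begin{equation} \label{k0}
k_0(v) = k_0(w,u) = f_0\, \E\Big[ X \{2P_{\beta_0}(X) - 1\} \, |g(X)^\T v| \;\Big|\; D = 0 \Big].
\end{equation}
For every $w$, the function $u \mapsto M(w,u) = \beta_0^\T k_0(w,u)$ has a unique minimizer $U(w)$.
\end{assumption}

\begin{remark} \label{rem}
These correspond to Assumptions~6--8 of LLK. We omit their margin condition, part~3 of their Assumption~7, which our proof does not need. We make three repairs. Appendix~B shows that the theorem fails if any one of them is left out.
\begin{enumerate}
\item In the $k_0$ displayed by LLK, the factor $f_0$ is absent, and $\phi_Y$ and $\phi_Z$ carry extra factors $R_Y$ and $R_Z$. The extra factors recur in their bootstrap. Formula \eqref{k0} is the one that the calculation in their own proof produces.
\item LLK condition on $|D| \le \epsilon$ and do not specify the mode of convergence. Their calculation requires the two sides of the boundary to have the same limit, and Assumption~\ref{as.B} says so. Its convergence requirement is met if the one-sided laws of $X$ converge setwise to a common limit, or if they do so weakly and $g$ is continuous almost everywhere under the limit.
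\item LLK take consistency from an earlier theorem, whose hypotheses are not quite sufficient. We prove the limit law for \emph{every} consistent sequence of maximizers. This is the weakest possible repair, because the limit law implies consistency. Theorem~\ref{thm.cons} supplies consistency for both of their models.
\end{enumerate}
\end{remark}

\begin{theorem}[Asymptotic distribution] \label{thm.main}
Let Assumptions~\ref{as.A}--\ref{as.C} hold, and let $(\wh\theta_n,\wh\beta_n)$ be consistent, as it is under the conditions of Theorem~\ref{thm.cons}. Define
\[
H(w,z) = \begin{pmatrix} U(w) \\ I_0^{-1}[z - k_0\{w, U(w)\}] \end{pmatrix}.
\]
Then, with $W = (Z_Y, Z_Z)$ and $(Z_Y, Z_Z, Z_A) \sim N(0,\Sigma_0)$,
\[
\sqrt n \begin{pmatrix} \wh\theta_n - \theta_0 \\ \wh\beta_n - \beta_0 \end{pmatrix}
= H(W_n, Z_{A,n}) + o_P(1) \rightsquigarrow H(W, Z_A).
\]
\end{theorem}

The bootstrap of LLK simulates this limit with a kernel estimator of $k_0$. Let $\wh g_n$ be $g$ with $\wh\theta_n$, $\wh R_{Y,n}$ and $\wh R_{Z,n}$ in place of $\theta_0$, $R_Y$ and $R_Z$. With $\phi_0$ the standard normal density, put
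\[
\wt k_n(v) = \E_n\Big[ X\{2P_{\wh\beta_n}(X) - 1\}\, |\wh g_n(X)^\T v| \; h_n^{-1} \phi_0\{\wh D_{\wh\theta_n,n}(X)/h_n\} \Big].
\]

\begin{theorem}[Parametric bootstrap] \label{thm.boot}
In the setting of Theorem~\ref{thm.main}, suppose that $\wh\Sigma_n \to \Sigma_0$, $h_n \to 0$ and $\sqrt n\, h_n \to \infty$, all in probability. Let $(\wt W_n, \wt Z_{A,n}) = \wh\Sigma_n^{1/2} Z^*$, where $Z^*$ is standard normal and independent of the data. Let $\wt U_n$ minimize $\wh\beta_n^\T \wt k_n(\wt W_n, \cdot)$, and let
$\wt B_n = I_n(\wh\beta_n)^{-1}\{\wt Z_{A,n} - \wt k_n(\wt W_n, \wt U_n)\}$. Then
\[
\sup_\varphi \Big| \E\{\varphi(\wt U_n, \wt B_n) \mid \mathrm{data}\} - \E\varphi\{H(W,Z_A)\} \Big| = o_P(1),
\]
where $\varphi$ ranges over the $1$-Lipschitz functions bounded by $1$.
\end{theorem}

This includes the data-dependent bandwidth of order $n^{-1/6}$ in Theorem~11 of LLK.

\section{Discussion} \label{sec.disc}

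The argument is elementary because the first-stage error displaces the decision boundary by about $n^{-1/2}$. About $\sqrt n$ patients cross it, and their number fluctuates by only about $n^{1/4}$. To first order, the discontinuous part of the criterion therefore adds no randomness of its own. All of the randomness in the limit comes from one finite-dimensional central limit theorem.

The proof of Theorem~\ref{thm.main} uses the form of the utility only through the linearization \eqref{linear}. It thus applies to three or more outcomes, under the same assumptions on the corresponding vector $g$. We have not addressed the case in which $M(w,\cdot)$ has several minimizers.

\appendix

\section*{Appendix A: Proofs}

The three theorems are proved first, followed by two short lemmas that they use. The letter $c$ denotes a finite constant that may change from line to line but does not depend on $n$ or $\eta$.

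\begin{proof}[Proof of Theorem~\ref{thm.cons}]
(a) For $\alpha = (\theta,\beta)$ and $e \in \R$, let
\[
m_{\alpha,e}(X,A) = \log\expit\big[A\, X^\T\beta \, \sign\{D_\theta(X) + e\}\big].
\]
The $i$th term of $\wh\ell_n(\alpha)$ is $m_{\alpha,e}(X_i,A_i)$ for an $e$ that is $o_P(1)$ uniformly in $i$ and $\alpha$. These functions are uniformly bounded. Since there are no ties, for each $\alpha$ they are almost surely continuous in their indices at $(\alpha,0)$.

Put $m_0 = \E m_{\alpha_0,0}$, where $\alpha_0 = (\theta_0,\beta_0)$. Jensen's inequality and identifiability give $\E m_{\alpha,0} < m_0$ for $\alpha \ne \alpha_0$. By dominated convergence, each such $(\alpha,0)$ has an open product neighborhood $O$ with $\E\sup_O m < m_0$. Given an open neighborhood $\mathcal{N}$ of $\alpha_0$, finitely many of these sets cover $\{(\alpha,0) : \alpha \notin \mathcal{N}\}$. The law of large numbers then gives a $\delta > 0$ such that $\sup_{\alpha \notin \mathcal{N}} n^{-1}\wh\ell_n(\alpha) \le m_0 - \delta$ with probability tending to one. Taking infima over neighborhoods of $(\alpha_0,0)$ gives, in the same way, $n^{-1}\wh\ell_n(\alpha_0) \ge m_0 - o_P(1)$. Hence the maximizer lies in $\mathcal{N}$ with probability tending to one.

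(b) For the logistic weight, compactify $\R^p$ to a closed ball by adding an endpoint to each ray $\theta_0 + \lambda t$, $\|t\| = 1$. Define $\omega$ there as its limit along the ray. When $X^\T t \ne 0$, the function $\omega(X;\cdot)$ is continuous at the added point and takes the value $0$ or $1$, so no ties arise. For the fixed weight, $\Theta$ is already compact. In both cases the proof of (a) applies once we check identifiability on the compact space.

Suppose that $\beta$ and $\theta = \theta_0 + \lambda t$, with $\lambda \in [0,\infty]$, give the true law. Then $d_\theta(X) X^\T\beta = d_{\theta_0}(X) X^\T\beta_0$ almost surely. Squaring gives $\{X^\T(\beta - \beta_0)\}\{X^\T(\beta + \beta_0)\} = 0$, so $\beta = \pm\beta_0$ and, with the same sign, $d_\theta(X) = \pm d_{\theta_0}(X)$ almost surely. Now $s \mapsto d_{\theta_0 + st}(x)$ is monotone for every $x$. The minus sign would force $d_{\theta_0+st}(X) = d_{\theta_0}(X)$ for $s < 0$. The plus sign with $\lambda > 0$ would force the same for $0 < s < \lambda$. Both are excluded by hypothesis, so $(\theta,\beta) = (\theta_0,\beta_0)$.
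\end{proof}

For the remaining proofs, write $D_i = D_{\theta_0}(X_i)$ and give each patient the bounded \emph{label} $L = (SX, g(X))$. The probability $\Pr(S = 1 \mid X) = P_{\beta_0}(X)$ is continuous in $X$. So, by Assumption~\ref{as.B}, the laws of $L$ given $0 \le D \le \epsilon$ and given $-\epsilon \le D \le 0$ have a common weak limit $\mu$, and
\begin{equation} \label{k0mu}
k_0(v) = f_0 \int \xi\, |\gamma^\T v| \; \mathrm{d}\mu(\xi,\gamma).
\end{equation}
In particular, $k_0$ is Lipschitz and $k_0(\lambda v) = \lambda k_0(v)$ for $\lambda \ge 0$.

For $\eta \in (0,1)$, an \emph{$\eta$-partition} is a cover of the closure of the range of $L$ by finitely many disjoint boxes $C_j$ of diameter at most $\eta$ with $\mu(\partial C_j) = 0$. In each box we fix a point $(\xi_j,\gamma_j)$ of that closure. Such covers exist because each marginal of $\mu$ has at most countably many atoms.

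\begin{proof}[Proof of Theorem~\ref{thm.main}]
\emph{Step 1: expansion of $K_n$.} Let $\theta_n$ be any random sequence tending to $\theta_0$ in probability, and let $u_n = \sqrt n(\theta_n - \theta_0)$. We claim that
\begin{equation} \label{expand}
K_n(\theta_n) = k_0(W_n, u_n) + o_P(1 + \|u_n\|).
\end{equation}
Put $v_n = n^{-1/2}(W_n,u_n)$ and $r_n = n^{-1/2} + \|v_n\| = o_P(1)$. Writing $\omega_\theta = \omega(\cdot\,;\theta)$, we have
\[
\wh D_{\theta,n} - D_{\theta_0} = \omega_\theta(\wh R_{Y,n} - R_Y) + (1 - \omega_\theta)(\wh R_{Z,n} - R_Z) + (\omega_\theta - \omega_{\theta_0})(R_Y - R_Z).
\]
Assumption~\ref{as.A} and the mean value theorem therefore give
\begin{equation} \label{linear}
\sup_{x \in \mathcal{X}} \big|\wh D_{\theta_n,n}(x) - D_{\theta_0}(x) - g(x)^\T v_n\big| = o_P(r_n).
\end{equation}

Fix an $\eta$-partition. With probability tending to one, $\wh D_{\theta_n,n}(X_i)$ is within $2\eta r_n$ of $D_i + \gamma_j^\T v_n$ whenever $L_i \in C_j$. For such a patient:
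\begin{itemize}
\item $D_i$ and $D_i + \gamma_j^\T v_n$ differ in sign exactly when $D_i$ lies in a half-open interval with endpoints $0$ and $-\gamma_j^\T v_n$;
\item $D_i + \gamma_j^\T v_n$ and $\wh D_{\theta_n,n}(X_i)$ can differ in sign only when $D_i$ lies in the closed interval of length $4\eta r_n$ centered at $-\gamma_j^\T v_n$.
\end{itemize}
Both intervals lie in $[-cr_n, cr_n]$ for some $c \ge 1$. By Lemma~\ref{lem.count} with $t = cr_n$, for either interval $J$ the fraction of the sample with $L_i \in C_j$ and $D_i \in J$ is $f_0\mu(C_j)|J| + o_P(r_n)$. Let $p_j$ be the fraction with $L_i \in C_j$ and $\wh d_{\theta_n,n}(X_i) \ne d_{\theta_0}(X_i)$. It follows that
\[
\Big| p_j - f_0\,\mu(C_j)\,|\gamma_j^\T v_n| \Big| \le \{4 f_0\, \mu(C_j)\,\eta + o_P(1)\}\, r_n,
\]
and in particular $\sum_j p_j \le \{c + o_P(1)\} r_n$.

By \eqref{split}, $n^{-1/2}K_n(\theta_n)$ is within $\eta\sum_j p_j$ of $\sum_j \xi_j p_j$. By \eqref{k0mu}, $k_0(v_n)$ is within $c\eta r_n$ of the Riemann sum $f_0\sum_j \mu(C_j)\,\xi_j |\gamma_j^\T v_n|$. Together these bounds give
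\[
\|n^{-1/2}K_n(\theta_n) - k_0(v_n)\| \le \{c\eta + o_P(1)\}\, r_n.
\]
Since $\eta$ is arbitrary, the left side is $o_P(r_n)$. Multiplying by $\sqrt n$ and using $W_n = O_P(1)$ proves \eqref{expand}.

\emph{Step 2: the utility parameter.} Let $\wh u_n = \sqrt n(\wh\theta_n - \theta_0)$. By Lemma~\ref{lem.min}, $U$ is continuous, so $U(W_n) = O_P(1)$. The competitor $\theta_0 + n^{-1/2}U(W_n)$ thus lies in $\Theta$ with probability tending to one, and then \eqref{split} gives
\[
\wh\beta_n^\T K_n(\wh\theta_n) \le \wh\beta_n^\T K_n\{\theta_0 + n^{-1/2}U(W_n)\}.
\]
Apply \eqref{expand} to both sides. As $\wh\beta_n = \beta_0 + o_P(1)$ and $\|k_0(v)\| \le c\|v\|$, we obtain
\[
M(W_n, \wh u_n) \le M\{W_n, U(W_n)\} + o_P(1 + \|\wh u_n\|).
\]
Lemma~\ref{lem.min} gives $\wh u_n = U(W_n) + o_P(1)$. Then \eqref{expand} gives $K_n(\wh\theta_n) = k_0\{W_n,U(W_n)\} + o_P(1)$.

\emph{Step 3: the logistic parameter.} With probability tending to one, $\wh\beta_n$ is interior to $\mathcal{B}$, and the derivative of \eqref{split} in $\beta$ vanishes at the maximizer. That equation reads
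\[
\bar I_n \sqrt n(\wh\beta_n - \beta_0) = Z_{A,n} - K_n(\wh\theta_n),
\qquad \bar I_n = \int_0^1 I_n\{\beta_0 + s(\wh\beta_n - \beta_0)\}\,\mathrm{d}s.
\]
Because $X$ is bounded and $\wh\beta_n$ is consistent, $\bar I_n = I_0 + o_P(1)$. The matrix $I_0$ is invertible, being a diagonal block of $\Sigma_0$. With Step~2, this proves the stated representation. Since $H$ is continuous, the central limit theorem for $(W_n, Z_{A,n})$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.boot}]
Put $\wh D_i = \wh D_{\wh\theta_n,n}(X_i)$ and $\pi_i = (nh_n)^{-1}\phi_0(\wh D_i/h_n)$. By \eqref{linear} and Theorem~\ref{thm.main},
$e_n = (n^{-1/2} + \max_i |\wh D_i - D_i|)/h_n$ is $o_P(1)$. Let $C$ be a box of an $\eta$-partition and let $y > 0$. The event $|\wh D_i| \le h_n y$ lies between the two events $|D_i| \le h_n(y \mp e_n)$. When $e_n \le 1$, Lemma~\ref{lem.count} with $t = h_n(y+1)$ therefore gives
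\[
\left| \frac{\#\{i : L_i \in C, \ |\wh D_i| \le h_n y\}}{nh_n} - 2f_0\mu(C)y \right|
\le 2f_0 e_n + (y+1)\big[\rho\{h_n(y+1)\} + \Delta_n\big].
\]
Integrate against $y\phi_0(y)\,\mathrm{d}y$ over $(0,\infty)$. Since $\int_{|s|}^\infty y\phi_0(y)\,\mathrm{d}y = \phi_0(s)$ and $\int_0^\infty 2y^2\phi_0(y)\,\mathrm{d}y = 1$, dominated convergence yields
\[
\sum_{i : L_i \in C} \pi_i = f_0\,\mu(C) + o_P(1).
\]

The map $x \mapsto x\{2P_{\beta_0}(x) - 1\}$ is even, so the integrand in \eqref{k0} is a function of the label. It is Lipschitz on bounded sets, uniformly over $\|v\| \le 1$. Also, $\wh g_n \to g$ and $P_{\wh\beta_n} \to P_{\beta_0}$ uniformly on $\mathcal{X}$, in probability. Summing over the boxes gives $\sup_{\|v\| \le 1}\|\wt k_n(v) - k_0(v)\| \le c\eta + o_P(1)$. As $\eta$ is arbitrary, homogeneity gives $\wt k_n(v) = k_0(v) + o_P(1)\|v\|$ uniformly in $v$.

Now work under the joint law of the data and $Z^*$. Comparing $\wt U_n$ with $U(\wt W_n)$ as in Step~2 gives $\wt U_n = U(\wt W_n) + o_P(1)$. Hence $(\wt U_n,\wt B_n) = H(\Sigma_0^{1/2}Z^*) + \varepsilon_n$ with $\varepsilon_n = o_P(1)$. The supremum in the theorem is at most $\E\{\min(2,\|\varepsilon_n\|) \mid \mathrm{data}\}$, whose mean tends to zero.
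\end{proof}

\begin{lemma}[Counting] \label{lem.count}
Let Assumption~\ref{as.B} hold and let $\mu(\partial C) = 0$. There are a bounded nonrandom function $\rho$, with $\rho(t) \to 0$ as $t \downarrow 0$, and random variables $\Delta_n = o_P(1)$ such that, almost surely,
\[
\Big| n^{-1}\#\{i : L_i \in C, \ D_i \in J\} - f_0\,\mu(C)\,|J| \Big| \le t\,\{\rho(t) + \Delta_n\}
\]
simultaneously for all $t \ge n^{-1/2}$ and all intervals $J \subseteq [-t,t]$.
\end{lemma}

\begin{proof}
Choose $\epsilon > 0$ so that $D$ has a density bounded by $c$ on $[-4\epsilon,4\epsilon]$. For $t > \epsilon$ the claim holds with $\rho(t) = 1/\epsilon + 2f_0$, so let $t \le \epsilon$. It suffices to treat $J = [0,s]$ with $s \le t$. The negative side is symmetric, and other intervals follow by taking limits, sums and differences.

Let $F_n(s) = n^{-1}\#\{i : L_i \in C, \ 0 \le D_i \le s\}$ and $F = \E F_n$, so that $F_n(0) = F(0) = 0$ almost surely. Weak convergence to $\mu$ gives $F(s) = f_0\mu(C)s + o(s)$ as $s \downarrow 0$, and this error is absorbed into $t\rho(t)$.

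To bound $F_n - F$, take the grid $s_k = k^2 n^{-3/4}$. Let $\delta_n^2$ be the sum of $\{F_n(s_k) - F(s_k)\}^2/s_k^2$ over those $k \ge 1$ with $s_k \le 4\epsilon$. Since $nF_n(s_k)$ is binomial with mean at most $cns_k$,
\[
\E\delta_n^2 \le \sum_{k \ge 1} \frac{c}{n s_k} = O(n^{-1/4}).
\]
If $s_k \le s < s_{k+1}$, then $s \le t$ and $t \ge n^{-1/2}$ give
$s_{k+1} - s_k \le 2\sqrt t\, n^{-3/8} + n^{-3/4} \le 3tn^{-1/8}$, so $s_{k+1} \le 4t$. Monotonicity of $F_n$ and $F$ now yields
$|F_n(s) - F(s)| \le t(4\delta_n + 3cn^{-1/8})$, as required.
\end{proof}

\begin{lemma}[Near-minimizers] \label{lem.min}
Under Assumptions~\ref{as.A}--\ref{as.C}, $U$ is continuous. If $w_n = O_P(1)$ and
$M(w_n,u_n) \le M\{w_n,U(w_n)\} + o_P(1 + \|u_n\|)$, then $u_n = U(w_n) + o_P(1)$.
\end{lemma}

\begin{proof}
Since $y\{2\expit(y) - 1\} \ge 0$, we have $M \ge 0 = M(0,0)$. Uniqueness at $w = 0$ gives $M(0,u) > 0$ for $u \ne 0$. As $M$ is Lipschitz and positively homogeneous, there is a $\kappa > 0$ with
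\[
M(w,u) \ge \kappa\|u\| - c\|w\|.
\]
Consider first nonrandom sequences that satisfy the hypothesis, with $w_n \to w$. Then $M(w_n,u_n) \le M\{w_n,U(w)\} + o(1 + \|u_n\|)$. So $u_n$ is bounded, and each of its limit points minimizes $M(w,\cdot)$. Thus $u_n \to U(w)$. The choice $u_n = U(w_n)$ shows that $U$ is continuous.

It follows that for all $b, \eta > 0$ there is a $\delta > 0$ such that
\[
\|w\| \le b \ \text{ and } \ M(w,u) \le M\{w,U(w)\} + \delta(1 + \|u\|) \quad\text{imply}\quad \|u - U(w)\| \le \eta.
\]
Otherwise, counterexamples with $\delta \to 0$ would have a subsequence along which $w$ converges, contradicting the previous paragraph. This implication gives the stochastic statement.
\end{proof}

\section*{Appendix B: Necessity of the Repairs}

This appendix plays no part in the proofs. Its examples satisfy the hypotheses of LLK, with their margin condition read conditionally on $|D| \le \epsilon$. (As printed, that condition bounds from below a probability that tends to zero, so no model satisfies it.)

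Let $X = (1,T,G)$, with $T$ uniform on $[-1,1]$ and $G$ independent and uniform on $[0,2]$. Take the fixed weight with $\theta_0 = 1/2$, a compact $\mathcal{B}$, and $\beta_0 = (\log 1.5, 0, 0)$, so that $P_{\beta_0} = 0.6$. Let $R_Y = T + 1/2$ and $R_Z = T - 1/2$. Let $Y = AR_Y/2 + \psi_Y$ and $Z = AR_Z/2 + \psi_Z$, with standard normal errors independent of each other and of $(X,A)$. Set
\[
\wh R_{Y,n} = R_Y + G\,\E_n\psi_Y, \qquad \wh R_{Z,n} = R_Z + G\,\E_n\psi_Z.
\]
Then $D = T$, $f_0 = 1/2$ and $g = (G/2, G/2, 1)$. With $\zeta = (Z_Y + Z_Z)/2$ and $c_0 = 0.1\log 1.5$,
\[
M(W,u) = c_0\,\E_G|G\zeta + u|, \qquad U(W) = -\zeta, \qquad M\{W,U(W)\} = c_0|\zeta|/2.
\]
Theorems~\ref{thm.cons} and~\ref{thm.main} apply to this model.

\paragraph{The formula for $k_0$.}
The limit of $\sqrt n(\wh\theta_n - \theta_0)$ is $-\zeta$, which has variance $1/2$. With the extra factors $R_Y$ and $R_Z$, the minimizer would be $-(Z_Y - Z_Z)/4$, which has variance $1/8$. The limit of $\sqrt n\,\beta_0^\T I_0(\wh\beta_n - \beta_0)$ is $\beta_0^\T Z_A - c_0|\zeta|/2$. Omitting $f_0$ would double its nonzero mean.

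\paragraph{The two sides of the boundary.}
Now let $G$ be uniform on $[1,2]$ when $T \ge 0$ and on $[0,1]$ when $T < 0$. The limit law of $X$ given $|D| \le \epsilon$ is unchanged. Write $y^+$ and $y^-$ for positive and negative parts. The first interval in Step~1 has length $(\gamma_j^\T v_n)^-$ to the right of zero and $(\gamma_j^\T v_n)^+$ to the left. Counting each side under its own limit law, the proof of Theorem~\ref{thm.main} goes through with
\[
M(W,u) = c_0\int_1^2 (s\zeta + u)^-\,\mathrm{d}s + c_0\int_0^1 (s\zeta + u)^+\,\mathrm{d}s.
\]
The unique minimizer is still $-\zeta$, but the minimum is $c_0\zeta^-$. The limit of $\sqrt n\,\beta_0^\T I_0(\wh\beta_n - \beta_0)$ is therefore $\beta_0^\T Z_A - c_0\zeta^-$. Since $Z_A$ and $\zeta$ are independent, its variance exceeds that of $\beta_0^\T Z_A - c_0|\zeta|/2$. So the two-sided limit does not determine the answer.

\paragraph{Consistency.}
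Return to the first model, and alter it on the region $|T| > 0.1$. There, set $R_Y = \phi_Y = 0$ and $R_Z = 2T$, and let $\wh R_{Y,n}$ equal $A_i/n$ at each $X_i$ and zero elsewhere. Assumptions~\ref{as.A}--\ref{as.C} and identifiability still hold. However, $\wh d_{1,n}$ reproduces every observed treatment in the region, so
\[
n^{-1}\wh\ell_n(1,\beta_0) \ge 0.9\log 0.6 + 0.1\log 0.4 - o_P(1).
\]
Along a consistent sequence, $n^{-1}\wh\ell_n$ tends to the smaller value $0.6\log 0.6 + 0.4\log 0.4$. No sequence of maximizers is consistent, so the condition on ties in Theorem~\ref{thm.cons} cannot simply be dropped.

Nor can compactness be dropped for a general weight. In the first model, take $\omega(x;\theta) = 1/2 + \theta/(1 + \theta^2)$ on $\Theta = \R$, with $\theta_0 = 0$. The pseudo-likelihood takes the same value at $\theta$ and $1/\theta$, and it is almost surely constant in $\theta$ near zero. Hence it almost surely has a maximizer with $|\theta| \ge 1$.

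\begin{thebibliography}{99}

\bibitem[Chen et~al.(2013)]{chen2013}
L.-Y. Chen, S. Lee, and M. J. Sung. Maximum score estimation of preference parameters for a binary choice model under uncertainty. arXiv:1304.5747, 2013.

\bibitem[Einmahl and Khmaladze(2011)]{einmahl2011}
J. H. J. Einmahl and E. V. Khmaladze. Central limit theorems for local empirical processes near boundaries of sets. \emph{Bernoulli}, 17:545--561, 2011.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

\bibitem[Huber(1967)]{huber1967}
P. J. Huber. The behavior of maximum likelihood estimates under nonstandard conditions. In \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, volume~1, pages 221--233, 1967.

\bibitem[Luckett et~al.(2017)]{llk}
D. J. Luckett, E. B. Laber, and M. R. Kosorok. Estimation and optimization of composite outcomes. arXiv:1711.10581, 2017.

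\bibitem[Luckett et~al.(2021)]{llkk}
D. J. Luckett, E. B. Laber, S. Kim, and M. R. Kosorok. Estimation and optimization of composite outcomes. \emph{Journal of Machine Learning Research}, 22(167):1--40, 2021.

\bibitem[Murphy(2003)]{murphy2003}
S. A. Murphy. Optimal dynamic treatment regimes. \emph{Journal of the Royal Statistical Society, Series B}, 65:331--355, 2003.

\bibitem[Qian and Murphy(2011)]{qian2011}
M. Qian and S. A. Murphy. Performance guarantees for individualized treatment rules. \emph{Annals of Statistics}, 39:1180--1210, 2011.

\bibitem[Wald(1949)]{wald1949}
A. Wald. Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics}, 20:595--601, 1949.

\bibitem[Wang and Wang(2024)]{wang2024}
C. Wang and L. Wang. Adaptive weight learning for multiple outcome optimization with continuous treatment. arXiv:2402.11092, 2024.

\bibitem[Wellner(1978)]{wellner1978}
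J. A. Wellner. Limit theorems for the ratio of the empirical distribution function to the true distribution function. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 45:73--88, 1978.

\end{thebibliography}

\end{document}
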